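# A Short Proof that the Central Subspace Exists for Densities Positive on a Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that every regression has a central dimension-reduction subspace when the predictor has a density that is positive almost everywhere on a convex set and zero elsewhere. The proof uses one smoothing formula and the mean value theorem. Chiaromonte and Cook (1997) state the result assuming only a density and a convex closed support, and we show by example that this wording is false. Under their hypotheses, the central subspace exists if and only if a condition on versions, used tacitly in their proof, is satisfied. The same short argument proves this, so it covers every regression for which their statement is true.

## 1 Introduction

Let $Y$ be a real response and $X\in\mathbb R^p$ a random predictor. A plot of $Y$ against a projection of $X$ can stand in for the full regression when the projection preserves the conditional distribution of $Y$ given $X$. One would like there to be a smallest such projection, since it would give regression graphics a single target. The theory of Chiaromonte and Cook (1997), cited below as CC, rests on an existence theorem for that target, their Proposition 2.4. This article concerns the proof of that theorem.

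CC intersect two subspaces at a time, and connect points of the support by staircases along which the conditional distribution stays constant. We smooth the conditional distribution instead, averaging over convex combinations so as never to leave the support. The gradient of the smoothed function lies in all dimension-reduction subspaces at once, and the theorem follows.

Section 2 sets out the definitions, explains why the original statement must be amended, and gives the results. Section 3 compares the argument with earlier ones. The proofs are collected in Section 4.

## 2 Dimension reduction and the central subspace

Write $P_S$ for the orthogonal projection onto a subspace $S\subseteq\mathbb R^p$. Let $\mathcal L_X$ be the law of $X$, $H_X$ its closed support, and $\Omega$ the interior of $H_X$. Throughout, "a.e." refers to Lebesgue measure and "a.s." to probability. The following notions go back to Li (1991) and Cook (1994, 1996).

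**Definition 2.1** *A subspace $S$ is a dimension-reduction subspace (DRS) if $Y\perp\!\!\!\perp X\mid P_SX$. Let $T$ be the intersection of all DRS's. When $T$ is a DRS, we say that the central DRS exists and write $S_{Y|X}=T$.*

For a Borel set $B$, a *version* of $\Pr(Y\in B\mid X)$ is a Borel function $f:\mathbb R^p\to[0,1]$ with $f(X)=\Pr(Y\in B\mid X)$ a.s. Conditional independence means that $\Pr(Y\in B\mid X)=\Pr(Y\in B\mid P_SX)$ a.s. for all $B$. Thus $S$ is a DRS if and only if, for every $B$, there is a Borel function $g$ with

$$f(X)=g(P_SX)\quad\text{a.s.}\tag{1}$$

### 2.1 A necessary amendment

Proposition 2.4 of CC asserts that $S_{Y|X}$ exists for every response whenever

$$\mathcal L_X\text{ is absolutely continuous and }H_X\text{ is convex.}\tag{2}$$

Read literally, this is false. Let $C\subset[0,1]$ be a closed, nowhere dense set of measure $1/2$ (a fat Cantor set), and let $D=[0,1]\setminus C$. Take $X=(X_1,X_2)'$ uniform on

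$$(C\times C)\cup(D\times D).$$

Then $X$ has a density. The set $D\times D$ is relatively open and dense in the unit square, so $H_X=[0,1]^2$ and (2) holds. Set $Y=1_C(X_1)$. Then also $Y=1_C(X_2)$ a.s., so both coordinate axes are DRS's and $T=\{0\}$. But $Y$ is a function of $X$ with $\Pr(Y=1)=1/2$, so it is not independent of $X$. Hence $T$ is not a DRS.

This is the familiar two-block failure of the intersection property of conditional independence (see San Martín, Mouchart and Rolin 2005; Peters 2015), with the blocks interlaced so that their closure is convex. The faulty step in CC is in the proof of their Proposition 7.2, where an almost sure identity is replaced by an identity at every point of $\Omega$.

### 2.2 Existence results

The natural repair is to require the density to be positive on the convex set. This is the "convex density support" form of the theorem found in Cook (1998, Proposition 6.4).

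**Proposition 2.1** *Assume (2), and assume that the density of $X$ is positive a.e. on $H_X$. Then $S_{Y|X}$ exists for every response $Y$.*

No moments are required, and neither the density nor the conditional distribution of $Y$ need be continuous.

We can also keep exactly the hypotheses (2) and ask for which responses the conclusion holds. The step taken in CC implies the following condition, which asks for an identity only almost everywhere.

**Assumption 2.1 (Common Version)** *For each Borel set $B$ there is a version $f$ of $\Pr(Y\in B\mid X)$ such that every DRS $S$ admits a Borel function $g$ with*

$$f(x)=g(P_Sx)\quad\text{for a.e. }x\in\Omega.\tag{3}$$

**Proposition 2.2** *Assume (2). Then $S_{Y|X}$ exists if and only if Assumption 2.1 holds.*

Sufficiency has the same proof as Proposition 2.1. Necessity shows that this proof omits no true case of the original statement.

When the regression is already smooth, positivity is not needed. The second case below is the other existence result in CC, their Proposition 2.3, which is due to Cook (1996).

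**Proposition 2.3** *Let $\mathcal L_X$ be absolutely continuous. Then $S_{Y|X}$ exists in each of the following cases.*

1. *$H_X$ is convex, and each $\Pr(Y\in B\mid X)$ has a version that is continuously differentiable on $\Omega$.*
2. *$Y$ is integrable, $Y\perp\!\!\!\perp X\mid \mathrm E(Y\mid X)$, and $\mathrm E(Y\mid X)=m(X)$ a.s. for a function $m$ that is real analytic on $\mathbb R^p$.*

## 3 Discussion

Earlier proofs known to us follow one of two routes.

The first is by chains of points. CC, extending Cook (1994, 1996), split $\mathbb R^p$ according to a pair of DRS's and slice the support. They then join any two points of a slice by a finite staircase (their Lemmas 7.1 and 7.3). Yin, Li and Cook (2008) extend the chain idea to a wider class of supports. The argument in CC needs identities that hold at every corner of the staircase, whereas (1) supplies them only off null sets. Even for a positive density, a complete proof along these lines must construct the staircases and keep them clear of those sets. (Our accounts of Cook (1998) and of Yin, Li and Cook (2008) rest on secondary sources and recollection.)

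The second route is the closest to ours. Portier and Delyon (2011, Lemma 2.1) smooth by convolution and then use the convergence of alternating projections, $(P_{S_1}P_{S_2})^n\to P_{S_1\cap S_2}$. They thus already used smoothing to dispose of null sets in this problem. Their iteration needs a domain that both projections map into itself, so the lemma is proved on a ball. To reach a convex support one must still show that the functions obtained on different balls fit together. The countable covering used for Theorem 2.2 of that preprint does not do this. Indeed, if $X$ is uniform on $(0,1)^2\cup(-1,0)^2$ and $Y=\operatorname{sign}X_1$, then $Y$ is constant on each ball in the support, yet there is no central DRS.

The proof below works on the whole support and with all DRS's simultaneously. It has no reduction to pairs, slicing, staircases, alternating projections or gluing. Convexity is used to keep the smoothing inside $\Omega$, and again to apply the mean value theorem on a segment.

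The ingredients are individually well known. That gradients of a smooth regression lie in every DRS underlies gradient methods of estimation (Samarov 1993; Xia 2007). Yuan, Xu, Kpotufe and Hsu (2023) use smoothed gradients to estimate a subspace whose existence they take as known. Combining a dilation with a convolution is a standard way to approximate functions on star-shaped domains. Our contribution is to assemble these devices into a direct existence proof, and to determine exactly when the original statement holds.

## 4 Justifications

Besides calculus, the main proof uses two textbook facts.

- The boundary of a convex set in $\mathbb R^p$ is Lebesgue-null. Under (2), therefore, $\Omega$ is an open convex set with $\Pr(X\in\Omega)=1$.
- Lebesgue's differentiation theorem: if $f$ is bounded and Borel, then for a.e. $x$ we have $r^{-p}\int_{|u-x|\le r}|f(u)-f(x)|\,du\to0$ as $r\to0$.

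### 4.1 The main existence result

**Proof of Proposition 2.1:** Fix $B$ and a version $f$ of $\Pr(Y\in B\mid X)$. We must verify (1) for $T$. Because the density is positive a.e. on $\Omega$, (1) gives (3) for every DRS.

Let $Z$ have a continuously differentiable density $\varphi$ with compact support in $\Omega$. For $0<\varepsilon<1$, define

$$f_\varepsilon(x)=\mathrm E\,f\big((1-\varepsilon)x+\varepsilon Z\big)=\varepsilon^{-p}\int f(u)\,\varphi\Big(\frac{u-(1-\varepsilon)x}{\varepsilon}\Big)\,du .$$

Differentiating under the integral shows that $f_\varepsilon$ is continuously differentiable.

*Step 1: $\nabla f_\varepsilon\in T$ on $\Omega$.* Let $S$ be any DRS. For $x\in\Omega$, the vector $(1-\varepsilon)x+\varepsilon Z$ has a density and, by convexity, lies in $\Omega$. So (3) gives

$$f_\varepsilon(x)=\mathrm E\,g\big((1-\varepsilon)P_Sx+\varepsilon P_SZ\big)\quad\text{for every }x\in\Omega .$$

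The right side does not change when $x$ moves orthogonally to $S$, so $\nabla f_\varepsilon(x)\in S$. As $S$ was arbitrary, $\nabla f_\varepsilon(x)\in T$.

*Step 2: $f_\varepsilon$ is a function of $P_Tx$ on $\Omega$.* Let $x,y\in\Omega$ with $P_Tx=P_Ty$. The segment joining them lies in $\Omega$, and for some $\xi$ on it,

$$f_\varepsilon(y)-f_\varepsilon(x)=(y-x)'\,\nabla f_\varepsilon(\xi)=0 .$$

Hence $f_\varepsilon=h_\varepsilon\circ P_T$ on $\Omega$, for a function $h_\varepsilon$ on the open subset $P_T\Omega$ of $T$. This function is Borel, since $\{h_\varepsilon>c\}=P_T(\Omega\cap\{f_\varepsilon>c\})$ is open in $T$.

*Step 3: let $\varepsilon\to0$.* With $R_x=\max\{|z-x|:z\in\operatorname{supp}\varphi\}$,

$$|f_\varepsilon(x)-f(x)|\le(\max\varphi)\,\varepsilon^{-p}\int_{|u-x|\le\varepsilon R_x}|f(u)-f(x)|\,du\longrightarrow0\quad\text{for a.e. }x .$$

Put $h=\limsup_n h_{1/n}$ on $P_T\Omega$, and $h=0$ elsewhere. Since $X$ has a density and lies in $\Omega$ a.s., we get $f(X)=h(P_TX)$ a.s. This is (1) for $T$. $\square$

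### 4.2 Existence without positivity

**Proof of Proposition 2.2:** Positivity was used above only to obtain (3). Under Assumption 2.1, take the version $f$ that the assumption provides, and the proof applies unchanged.

Conversely, suppose $T$ is a DRS. Each $\Pr(Y\in B\mid X)$ then has a version $f=h\circ P_T$. Any DRS $S$ contains $T$, so $P_T=P_TP_S$. Hence $f(x)=f(P_Sx)$ for all $x$, which gives (3). $\square$

**Proof of Proposition 2.3:** In case 1, fix $B$, let $f$ be the differentiable version, and put $U=\Omega$. In case 2, put $f=m$ and $U=\mathbb R^p$. Let $S$ be a DRS. In both cases $f(X)=g(P_SX)$ a.s. for some Borel $g$. For a nonzero $v\perp S$, consider the Borel set

$$N=\{x\in U:\ f(x)=g(P_Sx),\ v'\nabla f(x)\ne0\}.$$

On a line parallel to $v$, the function $g\circ P_S$ is a constant $c$. A point of $N$ on that line solves $f=c$ with nonzero derivative along the line, so it is an isolated solution there. Each such line therefore meets $N$ in a countable set, and $N$ is null by Fubini's theorem. Thus $v'\nabla f(X)=0$ a.s.

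It follows that $v'\nabla f=0$ throughout $U$. In case 1, the set where this fails is an open subset of $H_X$ of probability zero, so it is empty. In case 2, we use the fact that a real analytic function on $\mathbb R^p$ vanishing on a set of positive measure vanishes identically (see Mityagin 2020).

As $v$ and $S$ were arbitrary, $\nabla f\in T$ on $U$. Step 2, applied to $f$ on $U$, gives $f=h\circ P_T$ there with $h$ Borel. This settles case 1. In case 2, every $\Pr(Y\in B\mid X)$ is a.s. a Borel function of $m(X)=h(P_TX)$, so again $T$ is a DRS. $\square$
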